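# Sequential Access Biases Aggregated Gradient Langevin Dynamics on Every Data Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2019) derive nine samplers from their Aggregated Gradient Langevin Dynamics (AGLD) framework. Their guarantees for cyclic access and random reshuffle need steps so small that a pass over the data simulates less than one relaxation time. We prove that three of the nine methods cannot escape this restriction **on any data set**, up to powers of the condition number. They are cyclic SAGA-LD and the Time-based Mixture Update (TMU) with either cyclic access or reshuffling. For every smooth finite sum whose target satisfies a log-Sobolev inequality, their relative Wasserstein error has a positive floor once steps are small and a pass spans many relaxation times. The floor depends only on the condition number. No such bound holds for the other six methods. In particular, under reshuffling TMU fails where both of the strategies it combines succeed. For Gaussian location models we find the limiting bias exactly.

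## 1 Introduction

We study the problem of sampling a posterior distribution on $\mathbb R^d$,
$$p^*(x)\propto e^{-f(x)},\qquad f=\sum_{i=1}^N f_i ,$$
when the number $N$ of data points is large. Langevin Monte Carlo (LMC) reads all the data at each step. SVRG-LD and SAGA-LD (Dubey et al., 2016) read only $n$ points and correct the resulting gradient with stored snapshots. They save work when the $m=N/n$ iterations of a pass simulate much more diffusion time than one LMC step.

AGLD (Zhang et al., 2019) pairs three Data-Accessing strategies (RA, RR, CA) with three Snapshot-Updating strategies (PTU, PPU, TMU), all recalled in Section 3. That work leaves two questions open.

- Its bounds for cyclic access (CA) and random reshuffle (RR) hide their dependence on $N$. The proofs need a step size $\eta=O(1/(Mm))$, where $M$ is the smoothness constant. Random access (RA) allows far larger steps. One might hope that CA and RR do too, at least on benign data such as i.i.d. observations.
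- TMU is designed to combine the strengths of PTU and PPU, and TMU-CA is recommended when the data do not fit in memory. TMU does keep the freshest snapshots of the three. Whether it therefore samples at least as well is not established.

A worst-case example would not settle the first question, so we prove a lower bound for each instance separately.

**Contributions.**

- TMU-CA, TMU-RR and PPU-CA have Wasserstein error $\Omega(\kappa^{-6}\sqrt{d/M})$ whenever $C\kappa^6/m\le \eta M\le c\kappa^{-3}$, where $\kappa$ is the condition number (Theorem 1). This holds for every data set, in every order, without convexity. For RR we also need $N\gtrsim\kappa^7d$. For PPU the bound covers every fixed schedule with few disk seeks.
- None of the other six methods obeys such a bound (Theorem 2 and Remark 2).
- On Gaussian location models we compute the limiting law (Theorem 3). If TMU refreshes once per pass, the covariance at refresh times is too large by the factor $1/(1-(1-e^{-1})^2)\approx1.67$.
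- The threshold $\eta M\asymp1/m$ is sharp. There is an instance on which PPU-CA has exactly zero asymptotic bias at a step size of this order (Theorem 4).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|X\|=(\mathbb E|X|^2)^{1/2}$ for a random vector, $\mathbb E_*$ for expectation under $p^*$, and $\Delta$ for the Laplacian. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants in all theorems and proofs.

## 2 Preliminaries

### 2.1 Wasserstein Distance and Mixture Time

The distance $W_2(\rho,\nu)$ is the infimum of $\|X-Y\|$ over couplings with $X\sim\rho$ and $Y\sim\nu$. Let $p_k$ be the law of the $k$-th iterate. Following Zhang et al., the *$\epsilon$-mixture time* is the least $K$ such that $W_2(p_k,p^*)\le\epsilon$ for all $k\ge K$. It is infinite if there is no such $K$.

### 2.2 Langevin Dynamics and Entropy

The Langevin diffusion $dY_t=-\nabla f(Y_t)dt+\sqrt2\,dB_t$ preserves $p^*$. For a density $\rho$, define the entropy, Fisher information and relative Fisher information by
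$$h(\rho)=-\int\rho\log\rho,\qquad J(\rho)=\int\rho\,|\nabla\log\rho|^2,\qquad I(\rho)=\int\rho\,|\nabla\log\rho+\nabla f|^2 .$$
We apply the same symbols to random vectors. Besides the basic properties of entropy, we use three classical facts.

- **(E1) Donsker–Varadhan inequality.** $\mathbb E_P\psi\le\log\mathbb E_Qe^{\psi}+\mathrm{KL}(P\|Q)$.
- **(E2) De Bruijn's identity** (Stam, 1959). Let $y$ be square integrable and $\xi$ an independent standard Gaussian. For $t>0$, the derivative of $h(y+\sqrt{2t}\,\xi)$ is $J(y+\sqrt{2t}\,\xi)$, which is nonincreasing in $t$. The functional $J$ is convex.
- **(E3) Sampling without replacement** (Hoeffding, 1963). Let $Z$ be the mean of a uniform $s$-subset of a population in $[-b,b]$, minus the population mean. Then $\mathbb Ee^{\lambda Z}\le e^{\lambda^2b^2/(2s)}$.

## 3 Aggregated Gradient Langevin Dynamics

AGLD keeps snapshots $\alpha_i^{(k)}$, initialized to $\nabla f_i(x_0)$. Given a batch $S_k$ of size $n$, put
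$$G_k=\frac Nn\sum_{i\in S_k}\nabla f_i,\qquad a_k=\frac Nn\sum_{i\in S_k}\alpha_i^{(k)},\qquad s_k=\sum_{i=1}^N\alpha_i^{(k)} .$$
The update is
$$x_{k+1}=x_k-\eta g_k+\sqrt{2\eta}\,\xi_k,\qquad g_k=G_k(x_k)-a_k+s_k. \tag{1}$$
The initial point is square integrable. The initial point, the batch sequence and the standard Gaussians $\xi_k$ are independent. We assume that $m=N/n$ is an integer. A *pass* is a block of $m$ iterations beginning at a multiple of $m$.

### 3.1 The Data-Accessing Step

- **RA** draws indices independently and uniformly.
- **RR** draws a fresh uniform permutation for each pass and cuts it into $m$ batches.
- **CA** cuts the data into fixed batches $B_1,\dots,B_m$ and reads them in this order in every pass.

More generally, a *fixed schedule* reads $B_1,\dots,B_m$ once per pass, in a deterministic order that may vary between passes. A *seek* is a pair of consecutive iterations in one pass whose batch labels differ by more than one. CA and forward–backward sweeps have no seeks.

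### 3.2 The Snapshot-Updating Step

- **PTU** resets every snapshot to $\nabla f_i(x_k)$ when $k$ is a multiple of $D$. We call this a *refresh*.
- **PPU** sets $\alpha_i^{(k+1)}=\nabla f_i(x_k)$ for $i\in S_k$.
- **TMU** does both.

We take $D$ to be a multiple of $m$. This includes the integer multiples of $N$, the scale that Zhang et al. recommend.

### 3.3 Derived Algorithms

PTU-RA is SVRG-LD and PPU-RA is SAGA-LD. The table records which methods can be accurate with small steps and long passes.

| | RA | RR | CA |
|---|---|---|---|
| **PTU** | yes (Theorem 2) | yes (Theorem 2) | on some data (Remark 2) |
| **PPU** | yes (Theorem 2) | yes (Theorem 2) | **on no data** (Theorem 1) |
| **TMU** | yes (Theorem 2) | **on no data** (Theorem 1) | **on no data** (Theorem 1) |

## 4 Theoretical Analysis

All proofs are in the Appendix.

### 4.1 Lower bound for convex and nonconvex $f$

**Assumption 1 (Smoothness).** Each $f_i$ is $C^2$ and $\|\nabla^2f_i\|_{\rm op}\le M/N$.

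**Assumption 2 (Log-Sobolev inequality).** $\mathrm{KL}(\rho\|p^*)\le I(\rho)/(2\mu)$ for all $\rho$.

Assumption 2 holds when $f$ is $\mu$-strongly convex (Bakry and Émery, 1985). It holds with some $\mu>0$ when $f$ is smooth and dissipative (Raginsky et al., 2017). It implies the Poincaré inequality with constant $1/\mu$, and Talagrand's inequality $W_2^2\le2\,\mathrm{KL}/\mu$ (Otto and Villani, 2000). Hence
$$W_2(\rho,p^*)^2\le I(\rho)/\mu^2. \tag{2}$$

Let $c>0$ be a sufficiently small absolute constant, and set
$$\kappa=M/\mu,\qquad \delta=c\,\kappa^{-3},\qquad \epsilon_0=\delta^2\sqrt{d/M}.$$
The root-mean-square width of $p^*$ lies between $\sqrt{d/M}$ and $\sqrt{d/\mu}$. So $\epsilon_0$ is at least a fraction of that width which depends only on $\kappa$. We consider step sizes in the range
$$\frac1{\delta^2m}\le\eta M\le\delta . \tag{3}$$

**Theorem 1.** *Suppose Assumptions 1 and 2 and condition (3) hold.*

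*(a) Run TMU with CA or any other fixed schedule. For every multiple $k_0$ of $D$,*
$$\max_{k_0\le k\le k_0+m}W_2(p_k,p^*)>\epsilon_0 .$$
*The same holds for TMU-RR if $N\ge\kappa d/\delta^2$.*

*(b) Run PPU with CA, or with any fixed schedule that has at most $\mu\eta m/100$ seeks per pass. For every positive multiple $k_0$ of $m$,*
$$\max_{|k-k_0|\le m}W_2(p_k,p^*)>\epsilon_0 .$$

*In all these cases the $\epsilon_0$-mixture time is infinite.*

**Corollary 1.** *Under Assumptions 1 and 2, run TMU-CA, PPU-CA or TMU-RR (the last with $N\ge\kappa d/\delta^2$) from a deterministic point, with $\eta M\le\delta$. If the $\epsilon$-mixture time $K$ is finite for some $\epsilon\le\epsilon_0$, then*
$$\eta M<\frac1{\delta^2m},\qquad K>\frac{\delta^2m}{64},\qquad \mathbb E|x_{k+j}-x_k|^2\lesssim\frac j{\delta^2m}\cdot\frac d\mu\quad\text{for }k\ge K+2m,\ j\ge0.$$

**Remark 1.** At fixed $\kappa$, an accurate run needs $\Omega(N)$ gradient evaluations each time it crosses the posterior, as LMC does. Part (b) also shows that, in the range (3), PPU needs a constant number of seeks per relaxation time $1/\mu$.

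These results do not contradict the theorems of Zhang et al., whose steps for CA and RR lie below (3). Their Theorem 3 allows $\eta M\asymp N^{-1/2}$ for TMU-RA when $n,d,\kappa$ and the relative accuracy are fixed. For large $N$ this lies in (3). That theorem therefore extends to TMU-RR or TMU-CA on no instance.

The proof rests on an entropy balance over one pass. If all iterates are accurate, most of them must be nearly independent of the snapshots stored at the start of the pass. Both update rules prevent this. After a refresh, TMU keeps a fraction of the gradient at the refresh point in $s_k$. Under sequential reading, PPU replays the previous pass's noise as a force.

### 4.2 The remaining methods with strongly convex components

**Theorem 2.** *Suppose $(\mu/N)I_d\preceq\nabla^2f_i\preceq(M/N)I_d$ for all $i$, and (3) holds. Then PTU-RA, PPU-RA, TMU-RA, PTU-RR and PPU-RR satisfy*
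$$\limsup_{k\to\infty}W_2(p_k,p^*)\lesssim\Big(\kappa^{3/2}\sqrt{\eta M}+\frac{\kappa}{\sqrt{\eta Mm}}\Big)\sqrt{\frac dM}.$$
*The second term is needed only for PPU-RR.*

**Remark 2.** Fix $\kappa$ and $d$, take $\eta M=m^{-1/2}$, and let $m\to\infty$. The relative errors of PTU-RR and PPU-RR tend to zero. That of TMU-RR stays above a constant, although each of its snapshots is at least as fresh as under either parent.

The ninth method, PTU-CA, coincides with LMC on the model below. Thus exactly three of the nine methods have an error floor on every instance.

### 4.3 Exact results for Gaussian targets

Consider the location model, which Zhang et al. use in their convex simulation:
$$f_i(x)=\frac1{2N}(x-\zeta_i)^\top H(x-\zeta_i),\qquad H\succ0 . \tag{4}$$
Translate so that $\sum_i\zeta_i=0$, giving $p^*=\mathcal N(0,H^{-1})$. For an integer $P\ge1$ and $t\in(P-1,P]$, define
$$\theta(t)=1-\sum_{j=0}^{P-1}e^{-(t-j)},\qquad \sigma_P^2=\sum_{j=0}^{P-1}\binom{2j}{j}4^{-j}.$$

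**Theorem 3.** *In model (4), fix $H$, $x_0$ and $P$. Let $\eta\to0$ and $\eta m\to\infty$.*

*(a) Run PPU-CA, or TMU-CA with $D\ge Pm$. If $k\le Pm$ and $k/m\to t\in(P-1,P]$, then $p_k\to\mathcal N(\theta(t)x_0,\ \sigma_P^2H^{-1})$ in $W_2$.*

*(b) Run TMU-CA with $D=Pm$. Once $\eta$ and $1/(\eta m)$ are small enough, the law of $x_{jD}$ converges as $j\to\infty$ to a centered Gaussian. Its covariance tends to*
$$\frac{\sigma_P^2}{1-\theta(P)^2}\,H^{-1}.$$

*For $P=1$, both statements also hold for TMU-RR.*

The last result shows that no lower bound valid on all instances can cover every step size of order $1/(Mm)$.

**Theorem 4.** *In model (4) with $H=MI_d$ and $m\ge4$, there is a step size with $1/8<\eta Mm<2\pi^2$ for which PPU-CA satisfies $W_2(p_k,p^*)\to0$ from every deterministic initial point.*

## 5 Related Work

Upper bounds for variance-reduced Langevin methods with random access appear in Dubey et al. (2016), Chatterji et al. (2018), Kinoshita and Suzuki (2022) and Lu et al. (2025). Rásonyi (2026) studies the ergodicity of SAGA-LD. The RA cases of Theorem 2 are of this known type and serve only as a comparison. Pedrotti and Whalley (2026) prove a first-order bias bound for LMC without a Lipschitz Hessian. Closest to our setting are Zhang et al. (2019) and Shaw and Whalley (2025). The latter analyze reshuffled stochastic gradient Langevin dynamics (SGLD) without snapshots, and compute its periodic variance in a Gaussian model.

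Limits of subsampling are studied by Nagapetyan et al. (2017), Brosse et al. (2018), Johndrow et al. (2020) and Pillai et al. (2024). Chatterji et al. (2020) give minimax bounds for noisy gradient oracles. These works concern gradient noise or the information carried by a subsample. Pillai et al. bound the sum of the errors of two chains, because a single chain may be right by accident. Theorem 1 excludes such accidents throughout (3). It applies even to identical components, where subsampling loses no information.

In optimization, Defazio (2015) reports that cyclic order performs poorly in experiments. Ying et al. (2017) and Park and Ryu (2020) prove convergence of reshuffled and cyclic SAGA with steps of order $1/N$. Ying et al. observe that unread snapshots stay unchanged during a pass, a fact we use. They also show that the bias of the gradient estimator vanishes as the iterates converge. A sampler's iterates keep fluctuating, so that argument does not transfer.

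Several of our tools are borrowed:

- Entropy production under external forcing is standard in stochastic thermodynamics (Seifert, 2012).
- We split a Langevin step into a gradient map and a heat flow, as in Wibisono (2018).
- The mutual information bound used for RR is due to Russo and Zou (2016) and Xu and Raginsky (2017).
- Theorem 2 uses synchronous coupling, as in Dalalyan (2017).

## 6 Examples

The following values come from the formulas in Theorem 3, not from simulation.

| Passes $P$ between refreshes | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Weight of the refresh point, $\theta(P)$ | 0.632 | 0.497 | 0.447 | 0.422 | 0.418 |
| Accumulated noise, $\sigma_P^2$ | 1 | 1.5 | 1.875 | 2.461 | 3.524 |
| Covariance inflation of TMU-CA at refreshes | 1.67 | 1.99 | 2.34 | 2.99 | 4.27 |

In the first pass after a refresh, the mean moves quickly to the posterior mean and then returns 63% of the way to the refresh point. Refreshing less often does not help, because $\sigma_P^2\sim2\sqrt{P/\pi}$. The limiting law in Theorem 3(b) has the correct mean, so predictive error can look good while credible regions are too wide.

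## 7 Conclusion and Future Work

At fixed condition number, the restriction $\eta M=O(n/N)$ is necessary on every data set for small-step runs of TMU-CA, TMU-RR and PPU-CA. Freshness of the snapshots does not determine a sampler's accuracy.

We have not optimized the powers of $\kappa$. Theorem 1 does not cover steps above $\delta/M$, or step sizes that vary during a run.

## Appendix

### A. Normalization and three lemmas

In Appendices A–C we replace $x$ by $\sqrt M(x-\mathbb E_*x)$ and $\eta$ by $\eta M$. Then $M=1$, $\mu=1/\kappa$ and $\mathbb E_*x=0$. Write
$$\tau=\eta m,\qquad q=1-1/m .$$
Condition (3) becomes $\eta\le\delta$ and $\tau\ge\delta^{-2}$.

Subtract $\langle\mathbb E_*\nabla f_i,x\rangle$ from each $f_i$. Since $\mathbb E_*\nabla f=0$, this changes neither $f$ nor $g_k$. Every average $G$ of the maps $N\nabla f_i$ is now 1-Lipschitz with $\mathbb E_*G=0$.

Integration by parts gives
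$$J_*:=J(p^*)=\mathbb E_*|\nabla f|^2=\mathbb E_*\Delta f,\qquad \mathbb E_*\langle x,\nabla f\rangle=d.$$
By the Poincaré and Cauchy–Schwarz inequalities,
$$d\le\mathbb E_*|x|^2\le\kappa d,\qquad d/\kappa\le J_*\le d,\qquad |G(x)|\le|x|+\sqrt{\kappa d}. \tag{5}$$
In particular $\kappa\ge1$.

**Lemma 1.** *Run PPU or TMU with batches that contain no repeated index, and relabel any iteration as $0$. Until the next refresh,*
$$s_k=q^ks_0+v_k,\qquad v_k=\frac{\bar x_k-x_k}\tau+\frac{\sqrt{2\eta}}\tau\sum_{j=0}^{k-1}q^{k-1-j}\xi_j\quad(k\ge1).$$
*Here $v_0=0$, and $\bar x_k=q^{k-1}x_0+(1-q)\sum_{j=1}^{k-1}q^{k-1-j}x_j$ is a convex combination. Consequently,*
$$\|v_k\|\le\frac2\tau\max_{0\le j\le k}\|x_j\|+\sqrt{2d/\tau}.$$

*Proof.* The partial update gives
$$s_{k+1}=s_k+\frac{G_k(x_k)-a_k}m=qs_k+\frac{g_k}m .$$
By (1), $g_k/m=(x_k-x_{k+1}+\sqrt{2\eta}\,\xi_k)/\tau$. Solve the recursion and sum by parts. The last bound uses $\sum_{j\ge0}q^{2j}\le m$. ∎

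**Lemma 2.** *Let $(x,v)$ be square integrable with $h(x)$ finite, and let $\xi$ be an independent standard Gaussian. Let $u$ be a constant vector, let $\phi\in C^2$ satisfy $\|\nabla^2\phi\|_{\rm op}\le1$, and let $\eta\le1/2$ and $\beta\in(0,1)$. Then $x'=x-\eta(\nabla\phi(x)-u+v)+\sqrt{2\eta}\,\xi$ satisfies*
$$h(x')-h(x)\ge(1-\beta)\eta J(x')-\eta\,\mathbb E\Delta\phi(x)-d\eta^2-\frac{\eta\,\mathbb E|v|^2}{4\beta}.$$

*Proof.* Split the noise as $\sqrt{2\beta\eta}\,\xi'+\sqrt{2(1-\beta)\eta}\,\xi''$, with $\xi',\xi''$ independent. Put
$$z=x-\eta\nabla\phi(x)+\eta u,\qquad y=z-\eta v+\sqrt{2\beta\eta}\,\xi'.$$

The map $x\mapsto z$ is a diffeomorphism, and $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$. Hence
$$h(z)=h(x)+\mathbb E\log\det(I_d-\eta\nabla^2\phi(x))\ge h(x)-\eta\,\mathbb E\Delta\phi(x)-d\eta^2.$$

Let $\rho$ be the density of $y$, and $\gamma$ that of $\sqrt{2\beta\eta}\,\xi'$. Conditionally on $(z,v)$, apply (E1) with $\psi=\log\rho$ to the Gaussians of covariance $2\beta\eta I_d$ centered at $z-\eta v$ and at $z$. Taking expectations,
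$$-h(y)\le\mathbb E\log(\rho*\gamma)(z)+\frac{\eta\,\mathbb E|v|^2}{4\beta}\le-h(z)+\frac{\eta\,\mathbb E|v|^2}{4\beta}.$$
The second step uses nonnegativity of relative entropy.

Finally, (E2) gives $h(x')-h(y)\ge(1-\beta)\eta J(x')$. Add the three bounds. ∎

**Lemma 3.** *Let $\phi\in C^2$ satisfy $\|\nabla^2\phi\|_{\rm op}\le1$. Let $\rho,\nu$ have finite second moments and finite Fisher information. For every $t>0$,*
$$|\mathbb E_\rho\Delta\phi-\mathbb E_\nu\Delta\phi|\le t\sqrt d\,\big(\sqrt{J(\rho)}+\sqrt{J(\nu)}\big)+\frac{\sqrt d}t\,W_2(\rho,\nu).$$

*Proof.* Let $\phi_t(x)=\mathbb E\phi(x+t\xi)$, so that $|\nabla\phi-\nabla\phi_t|\le t\sqrt d$. Integration by parts gives
$$|\mathbb E_\rho\Delta(\phi-\phi_t)|\le t\sqrt d\int|\nabla\rho|\le t\sqrt{dJ(\rho)},$$
and likewise for $\nu$. Gaussian integration by parts gives $\nabla\Delta\phi_t(x)=t^{-1}\mathbb E[\nabla^2\phi(x+t\xi)\,\xi]$. Thus $\Delta\phi_t$ is $(\sqrt d/t)$-Lipschitz. ∎

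### B. Proof of the lower bound

Fix a pass of PPU or TMU and relabel its iterations $0,\dots,m-1$. By $s_m$ we mean the snapshot sum before any refresh at time $m$.

Let $\mathcal F_j$ be generated by the initial point, the entire batch sequence, and the noises before iteration $j$. Define
$$\rho_k=\mathrm{Law}(x_k\mid\mathcal F_0),\qquad \omega_k^2=\mathbb E\,W_2(\rho_k,p^*)^2 .$$

Each index is read once in the pass, so $a_0,\dots,a_{m-1}$ are $\mathcal F_0$-measurable. By Lemma 1,
$$g_k=G_k(x_k)-u_k+v_k,\qquad u_k:=a_k-q^ks_0, \tag{6}$$
where $G_k$ and $u_k$ are $\mathcal F_0$-measurable.

**Proposition 1.** *Suppose Assumptions 1 and 2 and condition (3) hold. Use a fixed schedule, or RR with $N\ge\kappa d/\delta^2$. Suppose that $W_2(p_k,p^*)\le\delta^2\sqrt d$ for $0\le k\le m$, and $\|a_k\|\le3\sqrt{\kappa d}$ for $0\le k<m$. Then*
$$\frac1m\sum_{k=0}^m\omega_k\lesssim\kappa\sqrt{\delta d}=\sqrt{cd/\kappa}.$$
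*The hidden constant does not depend on $c$.*

*Proof.* **Step 1: moments.** The batches partition the data, so
$$s_k=\frac1m\Big(\sum_{0\le j<k}G_j(x_j)+\sum_{k\le j<m}a_j\Big).$$
The hypotheses, (5) and Lemma 1 now give
$$\|x_k\|\le2\sqrt{\kappa d},\qquad\|g_k\|\le9\sqrt{\kappa d},\qquad\|v_k\|\le6\delta\sqrt d . \tag{7}$$

**Step 2: bounds on the entropy.** Let $h_k=\mathbb Eh(\rho_k)$, $J_k=\mathbb EJ(\rho_k)$ and $\ell=\lceil1/\eta\rceil$. We claim that
$$-O(\kappa d)\le h_k\le h(x_k)\le O(\kappa d)\qquad(\ell\le k\le m). \tag{8}$$
The upper bounds hold because conditioning reduces entropy and Gaussians maximize entropy at a given second moment.

For the lower bound, condition on $\mathcal F_{k-\ell}$ and compare the next $\ell$ steps with the Gaussian walk without drift. The chain rule and data processing give
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(x_k\mid\mathcal F_{k-\ell})\,\big\|\,\mathcal N(x_{k-\ell},2\ell\eta I_d)\big)\le\frac\eta4\sum_{j=k-\ell}^{k-1}\|g_j\|^2\lesssim\kappa d .$$
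This Gaussian has density at most one. The left side is therefore at least $-h(x_k\mid\mathcal F_{k-\ell})\ge-h_k$.

**Step 3: entropy balance.** Write $\mathrm{Av}$ for $\frac1m\sum_{\ell<k<m}$. It omits $\ell+2=O(\delta^2m)$ of the indices $0,\dots,m$.

Apply Lemma 2 conditionally on $\mathcal F_0$, using (6) and $\beta=\delta$. Take expectations, sum over $\ell\le k<m$, and divide by $\tau$. By (8), the entropy difference contributes $O(\kappa d/\tau)=O(\delta d)$. By (7), the other error terms contribute at most $d\eta+9\delta d$. Since $|\mathrm{div}\,G_k|\le d$,
$$(1-\delta)\,\mathrm{Av}\,J_k\le\mathrm{Av}\,\mathbb E\,\mathrm{div}\,G_k(x_k)+O(\delta d). \tag{9}$$
In particular $\mathrm{Av}\,J_k\lesssim d$.

Convexity gives $J(p_k)\le J_k$. So Lemma 3 with $t=\delta$ shows that, for any deterministic $C^2$ functions $\phi_k$ with $\|\nabla^2\phi_k\|_{\rm op}\le1$,
$$\mathrm{Av}\,|\mathbb E\Delta\phi_k(x_k)-\mathbb E_*\Delta\phi_k|\lesssim\delta d . \tag{10}$$

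**Step 4: the order of the data drops out.** We claim that
$$\mathrm{Av}\,\mathbb E\,\mathrm{div}\,G_k(x_k)\le J_*+O(\delta d). \tag{11}$$
For a fixed schedule this follows from (10) and $\frac1m\sum_{k=0}^{m-1}G_k=\nabla f$.

For RR, let $R_k$ be the set of the $n(m-k)$ indices still unread before iteration $k$. Given $(R_k,x_k)$, the batch $S_k$ is a uniform subset of $R_k$. Hence
$$\mathbb E\,\mathrm{div}\,G_k(x_k)=\mathbb E\Delta f(x_k)+\mathbb E\Phi(R_k,x_k),\qquad \Phi(R,x):=\frac N{|R|}\sum_{i\in R}\Delta f_i(x)-\Delta f(x).$$
For each fixed $x$, (E3) gives $\mathbb Ee^{\lambda\Phi(R_k,x)}\le e^{\lambda^2d^2/(2|R_k|)}$. Since $R_k$ is $\mathcal F_0$-measurable, the mutual information of $R_k$ and $x_k$ is at most $h(x_k)-h_k\lesssim\kappa d$.

Apply (E1) to the joint law of $(R_k,x_k)$ and the product of its marginals, and optimize over $\lambda>0$. This gives $\mathbb E\Phi(R_k,x_k)\lesssim d\sqrt{\kappa d/|R_k|}$. Therefore
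$$\mathrm{Av}\,\mathbb E\Phi(R_k,x_k)\lesssim d\sqrt{\kappa d/N}\le\delta d.$$
Now (10) with $\phi_k=f$ proves (11).

**Step 5: conclusion.** Integration by parts gives
$$\mathbb EI(\rho_k)=J_k-2\,\mathbb E\Delta f(x_k)+\mathbb E|\nabla f(x_k)|^2 .$$
We bound the three terms.

- By (9) and (11), $\mathrm{Av}\,J_k\le J_*+O(\delta d)$.
- By (10), $\mathrm{Av}\,\mathbb E\Delta f(x_k)\ge J_*-O(\delta d)$.
- Since $\nabla f$ is 1-Lipschitz, $\|\nabla f(x_k)\|\le\sqrt{J_*}+\delta^2\sqrt d$.

Thus $\mathrm{Av}\,\mathbb EI(\rho_k)\lesssim\delta d$. By (2) and Cauchy–Schwarz, $\mathrm{Av}\,\omega_k\lesssim\kappa\sqrt{\delta d}$. Each omitted index has $\omega_k\le3\sqrt{\kappa d}$, so together they add only $O(\delta^2\sqrt{\kappa d})$. ∎

The maps $G_k$ and $x\mapsto x$ are 1-Lipschitz and have mean zero under $p^*$. Hence
$$\|\mathbb E[G_k(x_k)\mid\mathcal F_0]\|\le\omega_k,\qquad\|\mathbb E[x_k\mid\mathcal F_0]\|\le\omega_k . \tag{12}$$

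**Proof of Theorem 1(a).** Relabel $k_0$ as $0$ and suppose the conclusion fails. After the refresh, $a_k=G_k(x_0)$ and $s_0=\nabla f(x_0)$. By (5), Proposition 1 applies.

Lemma 1 at the end of the pass gives
$$q^m\nabla f(x_0)=\frac1m\sum_{k=0}^{m-1}G_k(x_k)-v_m .$$
Condition on $\mathcal F_0$ and use $q^m\ge1/4$, (7), (12) and Proposition 1. We obtain $\|\nabla f(x_0)\|\lesssim\sqrt{cd/\kappa}$.

On the other hand, accuracy of $x_0$ and (5) give
$$\|\nabla f(x_0)\|\ge\sqrt{d/\kappa}-\delta^2\sqrt d\ge\tfrac12\sqrt{d/\kappa}.$$
For small $c$ this is a contradiction. ∎

**Proof of Theorem 1(b).** Relabel $k_0$ as $0$ and suppose the conclusion fails. For $0\le k<m$ we have $a_k=G_k(x_{k'})$, where $k'\in[-m,0)$ is the previous visit to the same batch. So Proposition 1 applies.

Let $w=\lceil18\kappa/\eta\rceil$ and $T=w\eta\in[18\kappa,19\kappa]$. A *window* is a set of $w$ consecutive iterations in one pass. For a window $W=\{j,\dots,j+w-1\}$ of the current pass, put
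$$U_W=\eta\sum_{k\in W}u_k.$$

*The vectors $U_W$ are small on average.* Sum (1) over $W$, insert (6), and condition on $\mathcal F_0$. By (7) and (12),
$$\|U_W\|\le\omega_j+\omega_{j+w}+\eta\sum_{k\in W}\omega_k+6T\delta\sqrt d .$$
Each iteration lies in at most $w$ windows, so Proposition 1 gives
$$\frac1m\sum_W\|U_W\|\lesssim(2+T)\sqrt{cd/\kappa}+T\delta\sqrt d\lesssim\sqrt{c\kappa d}. \tag{13}$$

*Many windows repeat an earlier window.* Call $W$ *matched* if a window $W'$ of the previous pass read the same set of batches. Let $r\le\tau/(100\kappa)$ bound the number of seeks per pass.

At most $rw$ windows contain a seek. Every other window reads an interval of batch labels, and different windows read different intervals. The previous pass splits the labels into at most $r+1$ intervals, each read monotonically. At most $rw$ label intervals of length $w$ cross a boundary between these. So at least $m-(2r+1)w$ windows are matched.

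Since $w\le19\kappa m/\tau$, we have $2rw\le0.38m$ and $w\le19\kappa\delta^2m$. For small $c$, at least $m/2$ windows are matched.

*On a matched window, $U_W$ is large.* Write $W'=\{j',\dots,j'+w-1\}$. Then
$$\sum_{k\in W}a_k=\sum_{k\in W'}G_k(x_k)=\sum_{k\in W'}(g_k+a_k-s_k).$$
For $k\in W'$, the vector $a_k$ is $\mathcal F_{-m}$-measurable. Lemma 1, started at $-m$, gives $\|s_k-q^{k+m}s_{-m}\|\le6\delta\sqrt d$ for $-m\le k\le0$. Using (1) to sum the $g_k$, we get
$$U_W=\sqrt{2\eta}\sum_{k\in W'}\xi_k+Z+(x_{j'}-x_{j'+w})+V,$$
where $Z$ is $\mathcal F_{-m}$-measurable and $\|V\|\le12T\delta\sqrt d$.

The noise sum is centered and independent of $Z$. For small $c$, therefore,
$$\|U_W\|\ge\sqrt{2Td}-4\sqrt{\kappa d}-12T\delta\sqrt d\ge\sqrt{\kappa d}.$$
The left side of (13) is thus at least $\frac12\sqrt{\kappa d}$, a contradiction for small $c$. ∎

**Proof of Corollary 1.** Theorem 1 forces $\tau<\delta^{-2}$.

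Let $b=W_2(p_0,p^*)$. Since $x_0$ is deterministic, $b\ge\sqrt d$ and $|\nabla f(x_0)|\le b$. Fix $k\le\delta^2m/64$ and put $R=\max_{j\le k}\|x_j-x_0\|$. In the first pass,
$$g_j=\nabla f(x_0)+G_j(x_j)-G_j(x_0)+\frac1m\sum_{l<j}\big(G_l(x_l)-G_l(x_0)\big),$$
so $\|g_j\|\le b+2R$ for $j\le k$. As $k\eta\le1/64$, we obtain $R\le(b+2R)/64+\sqrt{d/32}$, and hence $R\le b/4$. Thus $W_2(p_k,p^*)\ge3b/4>\epsilon_0$, which proves the bound on $K$.

For $k\ge K+2m$, every snapshot at the start of the current pass comes from an accurate iterate. By (5) and Jensen's inequality, $\|a_k\|\le3\sqrt{\kappa d}$ throughout that pass. For RR this uses that $S_k$ is uniform and independent of those snapshots. Step 1 of Proposition 1 then gives $\|g_k\|\le9\sqrt{\kappa d}$. Hence
$$\|x_{k+j}-x_k\|\le\min\big\{9j\eta\sqrt{\kappa d}+\sqrt{2j\eta d},\ 4\sqrt{\kappa d}\big\}\lesssim\sqrt{j\eta\kappa d}.$$
Insert $\eta<1/(\delta^2m)$. ∎

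### C. Proof of Theorem 2

Let $Y$ be a stationary Langevin diffusion, independent of the batches, with $B_{(k+1)\eta}-B_{k\eta}=\sqrt\eta\,\xi_k$. Put $y_k=Y_{k\eta}$ and $z_k=x_k-y_k$. Then
$$z_{k+1}=(I_d-\eta H_k)z_k-\eta e_k,$$
where $H_k$ is symmetric with spectrum in $[1/\kappa,1]$ and
$$e_k=\big[G_k(y_k)-\nabla f(y_k)\big]+\Big[\nabla f(y_k)-\frac1\eta\int_{k\eta}^{(k+1)\eta}\nabla f(Y_t)\,dt\Big]+\big[s_k-a_k\big].$$

**Reduction to partial sums.** Let $w=\lfloor1/\eta\rfloor\le m$, and put
$$\Sigma_{k,j}=\eta\sum_{l=k}^{k+j-1}e_l,\qquad b_k=\max_{j\le w}\|\Sigma_{k,j}\|.$$
The vectors $Z_j=z_{k+j}+\Sigma_{k,j}$ satisfy $Z_{j+1}=(I_d-\eta H_{k+j})Z_j+\eta H_{k+j}\Sigma_{k,j}$. Hence
$$\|z_{k+j}\|\le(1-\eta/\kappa)^j\|z_k\|+2b_k\qquad(j\le w). \tag{14}$$

**A sampling inequality.** Let $\psi_{l,i}$ be vectors with $\sum_i\psi_{l,i}=0$, independent of the batches of a given pass. Let $\psi_l(S)$ be their average over $i\in S$. For any set of iterations $l$ in that pass,
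$$\Big\|\sum_l\psi_l(S_l)\Big\|^2\le2\sum_l\frac1N\sum_i\|\psi_{l,i}\|^2 . \tag{15}$$
Under RA the cross terms vanish. Under RR, for $l'\ne l$ we have $\mathbb E[\psi_{l'}(S_{l'})\mid S_l,\psi]=-\psi_{l'}(S_l)/(m-1)$, and Cauchy–Schwarz gives (15).

**The first two brackets.** Any $w$ consecutive iterations meet at most two passes. By (5) and (15), the first bracket contributes $O(\sqrt{\eta\kappa d})$ to $b_k$. The second contributes $O(\sqrt{\eta d})$, because $\|Y_t-y_k\|\le\eta\sqrt d+\sqrt{2\eta d}$ within a step.

**The third bracket.** Put $A_k^2=\frac1N\sum_i\|N\alpha_i^{(k)}\|^2$. For RA at every $k$, and for RR at the start of each pass,
$$A_k^2\le\sum_{j\le k}\lambda_{k,j}\big(\|x_j\|+\sqrt{\kappa d}\big)^2. \tag{16}$$
Here the $\lambda_{k,j}$ are probability weights that tend to zero for fixed $j$ as $k\to\infty$. For PTU they sit on the last refresh. For PPU-RR they are uniform on the previous pass, or sit on $j=0$ initially. For PPU-RA and TMU-RA, the event that snapshot $i$ was last evaluated at $x_j$ depends only on $S_j,\dots,S_{k-1}$. It is therefore independent of $x_j$, and we take its probability as the weight.

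Under RA, the vectors $s_k-a_k$ are martingale differences of norm at most $A_k$.

Under RR, let $k_0$ be the start of the pass containing $k$. Inequality (15) applies to $s_{k_0}-a_k$, with second moments bounded by $A_{k_0}^2$. The remainder $s_k-s_{k_0}$ vanishes for PTU. For PPU it is bounded by Lemma 1, started at iteration zero.

**Conclusion.** If $\|z_j\|\le R$ for $j\le k+w$, these estimates give
$$b_k\lesssim\sqrt\eta\,(R+\sqrt{\kappa d})+\Big[\frac{R+\sqrt{\kappa d}}\tau+\sqrt{\frac d\tau}+q^{k-m}\|s_0\|\Big]. \tag{17}$$
The bracket is present only for PPU-RR.

Since $(1-\eta/\kappa)^w\le e^{-1/(2\kappa)}$, iterating (14) gives, for every $L$,
$$\max_{j\le Lw}\|z_j\|\le\|z_0\|+O(\kappa)\max_{i<L}b_{iw}.$$
Take $R$ equal to the left side, which is finite. Its coefficient on the right is $O(\kappa\sqrt\eta+\kappa/\tau)=O(\sqrt c)$ and can be absorbed. Thus $\sup_k\|z_k\|<\infty$.

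The weights in (16) and Lemma 1 vanish on every fixed index as $k\to\infty$. So (17) also bounds $\limsup b_k$, with $R=\limsup\|z_k\|$ and without the $s_0$ term. By (14), $R\lesssim\kappa\limsup b_k$. Absorbing once more gives
$$R\lesssim\kappa^{3/2}\sqrt{\eta d}+\kappa\sqrt{d/\tau},$$
with the second term only for PPU-RR. Finally, $W_2(p_k,p^*)\le\|z_k\|$. ∎

### D. Proof of Theorem 3

The points $\zeta_i$ cancel from $g_k$, and the coordinates in an eigenbasis of $H$ evolve independently. After rescaling it suffices to treat $d=1$ and $H=1$.

Set $x_k=x_0$ for $k<0$. Before the first later refresh, $G_k(x)=x$, $a_k=x_{k-m}$ and $s_k=q^kx_0+v_k$. In the first pass these identities also hold for RR.

The sequence $y_k=x_k-x_0$ satisfies
$$y_{k+1}=(1-\eta)y_k+\eta(y_{k-m}+b_k),\qquad b_k=\sqrt{2/\eta}\,\xi_k-q^kx_0-v_k .$$
Put $b_k=0$ for $k<0$. Let
$$Q_j(i)=\binom{i-1}j\eta^{j+1}(1-\eta)^{i-1-j}\qquad(i\ge j+1)$$
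be the law of a sum of $j+1$ independent geometric variables with parameter $\eta$. Solving the recursion pass by pass gives
$$y_k=\sum_{j=0}^{P-1}\sum_iQ_j(i)\,b_{k-jm-i}\qquad(k\le Pm). \tag{18}$$

By dominated convergence, the functions $u\mapsto\eta^{-1}Q_j(\lceil u/\eta\rceil)$ tend to $u^je^{-u}/j!$ in $L^1$ and $L^2$ on $(0,\infty)$. For the indices $k$ in the theorem, $\eta(k-jm)\to\infty$ for each $j<P$. We treat the three parts of $b$ separately.

*Noise.* The variance of the $j$-th noise term in (18) tends to
$$2\int_0^\infty\Big(\frac{u^je^{-u}}{j!}\Big)^2du=\binom{2j}j4^{-j}.$$
The covariance of two different terms is an inner product of $L^2$-convergent kernels shifted by at least $\tau\to\infty$. It therefore tends to zero.

*Initial point.* Under $Q_j$, the ratio $i/m$ tends to zero in probability. The $j$-th contribution therefore tends to $-e^{-(t-j)}x_0$.

*Remainder.* Since $Q_j\le\eta$, each noise term has variance at most 2, for every $k$. By (18) and Lemma 1, $R=\max_{k\le Pm}\|x_k\|$ satisfies
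$$R\le(P+1)|x_0|+P\sqrt2+P\big(2R/\tau+\sqrt{2/\tau}\big).$$
So $R$ stays bounded and $\max_{k<Pm}\|v_k\|\to0$.

The iterates are Gaussian, so convergence of means and variances proves (a).

For (b), linearity gives $x_{(j+1)D}=\theta'x_{jD}+\sigma'\xi_j'$, with independent standard Gaussians $\xi_j'$. By (a), $\theta'\to\theta(P)\in(0,1)$ and $\sigma'\to\sigma_P$. The stationary variance of this autoregression is $\sigma'^2/(1-\theta'^2)$. ∎

### E. Proof of Theorem 4

After rescaling to $M=1$, each coordinate follows the autoregression
$$x_{k+1}=x_k-\eta\Big(x_k-x_{k-m}+\frac1m\sum_{j=1}^mx_{k-j}\Big)+\sqrt{2\eta}\,\xi_k .$$
Its characteristic polynomial is
$$\chi(z)=z^m\Big[z-1+\eta\Big(1-z^{-m}+\frac1m\sum_{j=1}^mz^{-j}\Big)\Big].$$

**Stability.** We have $\chi(1)=\eta\neq0$. For $\varphi\in(0,\pi]$, the point $e^{i\varphi}$ is a root exactly when
$$2(1-\cos\varphi)=\eta\,(1-e^{-im\varphi})(1-qe^{-i\varphi}). \tag{19}$$
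For $0<\varphi<2\pi/m$, the argument of the right side is
$$\Theta(\varphi)=\frac{\pi-m\varphi}2+\arg(1-qe^{-i\varphi}),$$
and the last term lies in $(0,\pi/2)$.

If $\varphi\le\pi/m$, then $\Theta\in(0,\pi)$, so (19) fails. Any unit root satisfies $|z-1|\le3\eta$, and hence $\varphi\le3\pi\eta/2$. Thus there is no unit root for $\eta\le1/(8m)$.

Near $2\pi/m$ the function $\Theta$ is negative, so it has a zero $\varphi_0<2\pi/m$. There (19) holds for some $\eta_0>0$. Solving (19) for $e^{-im\varphi_0}$ and taking moduli gives
$$\eta_0=\frac{1-\cos\varphi_0}{1-q\cos\varphi_0}\le\frac{m\varphi_0^2}2<\frac{2\pi^2}m .$$

Let $\eta_c\in(1/(8m),2\pi^2/m)$ be the least positive step size with a unit root. As $\eta\downarrow0$, $m$ roots tend to zero and the remaining root is $1-\eta+o(\eta)$. By continuity, all roots lie inside the unit circle for $0<\eta<\eta_c$.

For these step sizes, the law of $x_k$ converges in $W_2$ to a centered Gaussian with variance
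$$V(\eta)=\frac\eta\pi\int_{-\pi}^{\pi}|\chi(e^{i\varphi})|^{-2}\,d\varphi .$$
The function $V$ is continuous on $(0,\eta_c)$. By Fatou's lemma, $V(\eta)\to\infty$ as $\eta\uparrow\eta_c$.

**The variance is below one at $\eta=1/(8m)$.** Take the stationary solution and put
$$z_k=x_k+\eta\sum_{j=1}^m\frac{j-1}m\,x_{k-j}.$$
Substitution gives $z_{k+1}=z_k-\eta x_k+\sqrt{2\eta}\,\xi_k$. Stationarity of $\mathbb Ez_k^2$ then yields
$$\mathbb Ez_kx_k=1+\eta V/2.$$

Suppose $V\ge1$. For $j\le m$, the recursion gives $\|x_k-x_{k-j}\|\le\frac38\sqrt V+\frac12\le\sqrt V$, so $\mathbb Ex_kx_{k-j}\ge V/2$. Since $m\ge4$,
$$\mathbb Ez_kx_k\ge V+\frac{\eta(m-1)V}4>1+\frac{\eta V}2,$$
a contradiction.

By the intermediate value theorem, $V(\eta)=1$ for some $\eta\in(1/(8m),\eta_c)$. At this step size the limiting law is $p^*$. ∎
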